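\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\fm}{\mathfrak m}
\newcommand{\Ce}{C_{\tt ext}}
\newcommand{\dd}{\,{\rm d}}

\title[Sample size for Monte-Carlo control of nanomagnets]{The Sample Size Needed for Feynman--Kac Control of Ensembles of Nanomagnetic Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal feedback for $N$ ferromagnetic spins in a heat bath can be estimated from $M$ uncontrolled trajectories by the Feynman--Kac formula. We study the cost of using this estimate in closed loop, for quadratic costs, exactly sampled trajectories, and any interaction of bounded strength per spin. For small time steps, an excess cost of order $N$ remains unless $M$ is exponential in $N$, however the samples are coupled or convexly reweighted. For independent samples and vanishing time step we find the exact threshold: $\log M$ must reach an explicit multiple of the energy of the optimal control. This holds whenever the limiting value per spin exists and is differentiable in the control penalty. For large ensembles, small penalties and $M\le e^N$ independent samples, the computed field is worse than no field at all.
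\end{abstract}
\maketitle

\section{Introduction}

Let $m=(m_1,\dots,m_N)\in\M=(\mathbb S^2)^N$ be the magnetization of $N$ particles, on which an exterior field $u=(u_1,\dots,u_N)$ acts. The effective field is $H_i=-(Qm)_i+\Ce u_i$, where the symmetric matrix $Q\in\R^{3N\times3N}$ collects the anisotropy, stray-field and exchange forces. With independent three-dimensional Wiener processes $W_i$, the state equation is
\begin{equation}\label{sde}
{\rm d}m_i=\big(m_i\times H_i-\alpha\,m_i\times(m_i\times H_i)\big)\dd t+\nu\,m_i\times\circ\dd W_i,\qquad m(0)=\bar m\in\M .
\end{equation}
Our only assumption on the interaction concerns the operator norms of the $3\times3$ blocks of $Q$:
\begin{equation}\label{rows}
\sum_j|Q_{ij}|\le\Lambda\qquad(1\le i\le N).
\end{equation}
This admits lattices of any dimension, mean-field exchange, and strong couplings of either sign.

\begin{prob}\label{prob}
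Let $T,\nu,\Ce,\lambda>0$, $\alpha,\delta\ge0$ and $\widetilde m\in C^2([0,T];\M)$. Put $\ell(t,x)=\delta\|x-\widetilde m(t)\|^2$ and $h(x)=\frac12\|x-\widetilde m(T)\|^2$. Minimize
\[
\mathcal J(u)=\E\Big[\int_0^T\Big(\ell(t,m(t))+\frac\lambda2\|u(t)\|^2\Big)\dd t+h(m(T))\Big]
\]
over progressively measurable, square integrable $u$, subject to \eqref{sde}.
\end{prob}

Dunst and Prohl \cite{DP} constructed a weak solution. Jensen, Majee, Prohl and Schellnegger \cite{JMPS} proved that there is a unique strong solution $(m^*,u^*_\lambda)$. They allow a general terminal cost; ours is the one in their switching experiments. They linearize the Hamilton--Jacobi--Bellman (HJB) equation by the Hopf--Cole transformation, and compute the feedback at each time step from difference quotients over $M$ uncontrolled trajectories. The method needs no grid on $\M$ and little storage. It is run in \cite{JMPS} for up to ten spins, and an overflow is reported for small $\lambda\nu^2$. We ask how far it can be taken, as measured by the \emph{regret} $\mathcal R(u)=\mathcal J(u)-\mathcal J(u_\lambda^*)$.

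The method is a form of path integral control \cite{Ka}, and a similar estimator drives the Schr\"odinger--F\"ollmer sampler \cite{HJ}. For gradient-free path integral control, sufficient sample sizes are given in \cite{Yo,LNP}, and \cite{JTM} shows that the mean square error in a one-stage problem grows exponentially with the dimension. Lower bounds which are exponential in the horizon are known for drawing one nearly optimal control sequence \cite{Be,Pa}.

The closest result to ours is due to Chatterjee and Diaconis \cite{CD}. If the log-likelihood ratio concentrates, importance sampling needs a sample whose logarithmic size is the relative entropy; see also \cite{BBL}. For self-normalized estimates, their necessity statement concerns a specially chosen integrand, and it does not imply a bound on the regret. For example, take ${\rm d}x=u\dd t+{\rm d}W$ in $\R^N$ with terminal cost $\sum_ix_i$. The relative entropy is of order $N$, but the pathwise gradient is deterministic, so one sample gives the exact feedback.

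We show that no ensemble satisfying \eqref{rows} escapes in this way. Throughout, stochastic differential equations are solved exactly. Let
\begin{equation}\label{I}
\gamma=\frac{\Ce^2(1+\alpha^2)}{\nu^2},\qquad
\mathcal I(\lambda)=\frac\gamma2\,\E\int_0^T\|u_\lambda^*(t)\|^2\dd t .
\end{equation}
After preparations in Sections \ref{sec:llg} and \ref{sec:dp}, we prove the following.
\begin{itemize}
\item If $\log M\le cN$, and the time step and the stencil are below a constant independent of $N$, then the regret is at least $cN$. This persists under antithetic variates, arbitrary convex reweighting, and averaging over any number of batches (Theorem \ref{thm:exp}).
\item Take independent samples, and let the stencil and the time step vanish before $N\to\infty$. Suppose that the value per spin has a limit which is differentiable at $\lambda$. Then the regret is of order $N$ if $\log M\le(1-\varepsilon)\mathcal I(\lambda)$, and exponentially small if $\log M\ge(1+\varepsilon)\mathcal I(\lambda)$ (Corollary \ref{cor}). Theorem \ref{thm:main} gives bounds for finite $N$ which need no assumption on a limit.
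\item Take $M\le e^{\rho N}$ independent samples, with $\rho$ fixed, a vanishing stencil and any time step. For small $\lambda$ and large $N$ the cost is at least $cN/\lambda$, whereas $u=0$ costs at most $(2+4\delta T)N$ (Theorem \ref{thm:cheap}).
\end{itemize}

We assume no convexity and no decay of correlations, so the samples might favour a suboptimal switching strategy without their weights degenerating at the initial time. Our main tool handles this possibility. It is an exact HJB equation for the mean of the \emph{empirical} value function (Theorem \ref{thm:hjb}). It shows that a wrong empirical value forces either a large regret or degenerate weights along the controlled trajectory. A small-ball estimate on the spheres then turns degenerate weights into regret.

\section{The Landau--Lifschitz--Gilbert equation in a rotating frame}\label{sec:llg}

We write $\|\cdot\|$ and $|\cdot|$ for the Euclidean norms on $(\R^3)^N$ and $\R^3$. Constants $c,C>0$, and those implied by $\mathcal O(\cdot)$, depend only on $T,\nu,\Ce,\lambda,\alpha,\delta,\Lambda$. In this section they do not depend on $\lambda$.

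Let $\sigma(a)$ be the matrix of $a\times\cdot$; it acts spin by spin, as do all cross products. Set $\Sigma(x)=\sigma(x)-\alpha\sigma(x)^2$ and $b(x)=\Sigma(x)Qx$, so that the drift in \eqref{sde} is $-b+\Ce\Sigma u$. If $\mathcal P(x)$ is the projection onto $T_x\M$, then on $\M$
\[
\Sigma=\sigma+\alpha\mathcal P,\qquad \Sigma\Sigma^\top=(1+\alpha^2)\mathcal P .
\]
The symbols $\nabla$ and $\Delta$ refer to $\M$, and $\mathcal L=\frac{\nu^2}2\Delta-b\cdot\nabla$ is the uncontrolled generator. With $n=\widetilde m(T)$ we have $\nabla h(x)=-\mathcal P(x)n$.

Let $\fm$ solve \eqref{sde} with $u=0$ and $\fm(t)=x$. Its cost and the pathwise gradient of that cost are
\[
F(t,x)=\int_t^T\ell(r,\fm(r))\dd r+h(\fm(T)),\qquad X(t,x)=\nabla F(t,x).
\]
Note that $0\le F\le K_0N$ with $K_0=2+4\delta T$.

The noise acts by rotations and can be removed by a transformation of Doss--Sussmann type, as in \cite{GLT}. Let ${\rm d}O_i=-\nu\sigma(\circ\dd W_i)O_i$ with $O_i(t)={\rm Id}$, and let $O={\rm diag}(O_i)$. Then $\fm=Oy$, where
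\begin{equation}\label{ode}
\dot y=-O^\top b(Oy),\qquad y(t)=x .
\end{equation}
This defines $F$ and $X$ for \emph{every} continuous path $O$ in $SO(3)^N$. For fixed $N$, all $x$-derivatives of $F$ are bounded uniformly in the path, so we may differentiate under expectations. We compare paths in the metric
\[
d(O,O')^2=\sum_i\sup_r|O_i(r)-O_i'(r)|^2 .
\]

\begin{lem}\label{lem:flow}
Let $s=T-t$. We have $X=\mathcal P(x)\big(-O(T)^\top n+\zeta(O)\big)$, and the following hold.
\begin{itemize}
\item[(i)] $\max_i|X_i|\le K_1$ for a constant $K_1$, and $\|\zeta\|+\sup_r\|y(r)-x\|\le Cs\sqrt N$. The derivative of $x\mapsto\fm(r)$ and its inverse have norm at most $C$.
\item[(ii)] $\|\zeta(O)-\zeta(O')\|\le Cs\,d(O,O')$. In particular, $X$ is $C$-Lipschitz for $d$.
\item[(iii)] $\zeta({\rm Id})=s\,b'(x)^\top n-2\delta\int_t^T\widetilde m\dd r+\mathcal O(s^2\sqrt N)$, where $b'$ is the Jacobian of the polynomial map $b$.
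\end{itemize}
\end{lem}

\begin{proof}
On the product of the unit balls, \eqref{rows} gives $|b_i|\le C$, and the block norms of $b'$ have row and column sums at most $(2+3\alpha)\Lambda$. Hence $b'$ and $b'^\top$ are bounded for the norms $\max_i|v_i|$, $\sum_i|v_i|$ and $\|v\|$. Likewise, the Hessian of $v\cdot b$ has row sums at most $C\max_i|v_i|$, so
\begin{equation}\label{hess}
\|(b'(x)-b'(x'))^\top v\|\le C\max_i|v_i|\,\|x-x'\| .
\end{equation}
On $\M$ we have $\ell=2\delta(N-x\cdot\widetilde m)$ and $h=N-x\cdot n$. The adjoint of the linearization of \eqref{ode} therefore gives $X=\mathcal P(x)z(t)$, where
\[
\dot z=O^\top b'(Oy)^\top Oz+2\delta\,O^\top\widetilde m,\qquad z(T)=-O(T)^\top n .
\]
Put $\zeta=z(t)-z(T)$. By Gronwall's lemma, $|z_i|$, $|\dot z_i|$ and $|\dot y_i|$ are bounded, and so is the linearized flow in both time directions. This proves (i).

For two paths, use $\|(O-O')v\|\le d(O,O')\max_i|v_i|$ and \eqref{hess}. Gronwall's lemma bounds first $\|y-y'\|$, then $\|z-z'\|$, and hence $\|\dot z-\dot z'\|$, by $Cd(O,O')$. Integration gives (ii). For (iii), insert $y=x+\mathcal O(s\sqrt N)$ and $z=-n+\mathcal O(s\sqrt N)$ into the equation for $z$ and use \eqref{hess}.
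\end{proof}

For the random rotations, It\^o's formula and Doob's inequality give
\begin{equation}\label{rot}
\E\,O(T)=e^{-\nu^2s}\,{\rm Id},\qquad \E\,d(O,{\rm Id})^2\le CsN .
\end{equation}
If $W=B+\int\theta\dd r$ with adapted $\theta$, and $O^B$ is driven by $B$, then the product rule gives
\begin{equation}\label{shift}
O(r)^\top O^B(r)={\rm Id}+\nu\int_t^rO^\top\sigma(\theta)O^B\dd r',\qquad
d(O,O^B)^2\le\nu^2s\int_t^T\|\theta\|^2\dd r .
\end{equation}

The next estimate is what fails in the flat example of the introduction.

\begin{lem}\label{lem:ball}
For $0<s\le T-t$, $x\in\M$ and $a\in(\R^3)^N$,
\[
\PP\big(\|X(t,x)-a\|\le s\sqrt N\big)+\PP\big(\|\nabla h(\fm(T))\|\le s\sqrt N\big)\le(Cs^{1/4})^N .
\]
\end{lem}

\begin{proof}
We may take $a$ tangent. Condition on the noise up to $t'=T-s$, put $x'=\fm(t')$, and restart $O$ at $t'$. Choose unit vectors $\omega_i$ orthogonal to both $x_i'$ and $n_i$.

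By the chain rule, $X(t,x)=A+\Phi^\top X(t',x')$, where the vector $A$ and the derivative $\Phi:T_x\M\to T_{x'}\M$ of the flow are fixed by the conditioning. Since $\|\Phi^{-1}\|\le C$, the first event confines $X(t',x')$ to a fixed ball of radius $Cs\sqrt N$. Take scalar products with the $\omega_i$ and apply Lemma \ref{lem:flow}(i). Then $(n_i\cdot O_i(T)\omega_i)_i$ lies in a fixed ball of radius $Cs\sqrt N$ in $\R^N$.

For the second event, note that $|(\nabla h)_i|=|\fm_i(T)\times n_i|\ge|\omega_i\cdot\fm_i(T)|$ and $\fm(T)=O(T)x'+\mathcal O(s\sqrt N)$. So this event confines $(\omega_i\cdot O_i(T)x_i')_i$ to such a ball.

In both cases the $N$ coordinates are independent, and each is the height of a spherical Brownian motion started on the equator. In terms of the Legendre polynomials, its density on $[-1,1]$ is
\[
\frac12\sum_{k\ge0}(2k+1)e^{-\nu^2k(k+1)s/2}P_k(0)P_k(\cdot)\le Cs^{-3/4},
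\]
because $|P_k|\le1$ and $|P_k(0)|\le(k+1)^{-1/2}$. The ball has volume at most $(Cs)^N$, and the claim follows.
\end{proof}

\section{Dynamic programming and the Monte-Carlo feedback}\label{sec:dp}

\subsection{The value function}
Put $\beta=\gamma/\lambda$ and $\kappa=\beta\nu^2$. By \cite[Theorems 3.1--3.3 and (4.2)]{JMPS}, the value function is $V=-\beta^{-1}\log\E e^{-\beta F}\in C^{1,2}([0,T]\times\M)$. It solves
\begin{equation}\label{hjb}
\partial_tV+\mathcal LV+\ell=\frac\kappa2\|\nabla V\|^2,\qquad V(T,\cdot)=h,
\end{equation}
and the optimal feedback is $\bar u=-\frac{\Ce}\lambda\Sigma^\top\nabla V$. For any tangent vector $g$, the field $-\frac{\Ce}\lambda\Sigma^\top g$ adds the drift $-\kappa g$ and costs $\frac\kappa2\|g\|^2$ per unit time. Dynkin's formula and completion of the square give, for every control,
\begin{equation}\label{regret}
\mathcal R(u)=\frac\lambda2\,\E\int_0^T\|u(t)-\bar u(t,m(t))\|^2\dd t .
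\end{equation}

Let $Z(t,x)=e^{\beta(V-F)(t,x)}$. Then $\E Z=1$ and $\nabla V=\E[ZX]$, so $|(\nabla V)_i|\le K_1$. By It\^o's formula and \eqref{hjb},
\begin{equation}\label{girs}
Z=\exp\Big(\int_t^T\theta\cdot{\rm d}W-\frac12\int_t^T\|\theta\|^2\dd r\Big),\qquad
\theta(r)=\beta\nu\,\fm(r)\times\nabla V(r,\fm(r)).
\end{equation}
Under $Z\,{\rm d}\PP$, the process $B=W-\int\theta\dd r$ is a Wiener process and $\fm$ follows the optimal dynamics. For $(t,x)=(0,\bar m)$, the relative entropy of this measure with respect to $\PP$ is $\mathcal I(\lambda)$.

Write $V_\lambda$ for the optimal value $V(0,\bar m)$ at penalty $\lambda$. Using $u^*_{\lambda'}$ and $0$ as competitors, we get for all $\lambda,\lambda'>0$
\begin{equation}\label{conc}
V_\lambda\le V_{\lambda'}+\frac{\lambda-\lambda'}\gamma\,\mathcal I(\lambda'),\qquad
\mathcal I(\lambda')\le\frac{\gamma K_0N}{\lambda'} .
\end{equation}

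\subsection{The algorithm}
Given independent copies $(F_k,X_k)_{k\le M}$ of $(F,X)(t,x)$, define
\begin{equation}\label{est}
\pi_k=\frac{e^{-\beta F_k}}{\sum_le^{-\beta F_l}},\qquad
\widehat g(t,x)=\sum_k\pi_kX_k .
\end{equation}

\begin{alg}\label{alg}
Let $\tau=T/J$ with $J\in\mathbb N$, and let $t_j=j\tau$. For $j=0,\dots,J-1$:
\begin{itemize}
\item[(I)] Draw $M$ fresh uncontrolled trajectories from $(t_j,m(t_j))$ and compute $g_j=\widehat g(t_j,m(t_j))$.
\item[(II)] Apply the field $-\frac{\Ce}\lambda\Sigma^\top(m(t_j))g_j$ on $[t_j,t_{j+1})$.
\end{itemize}
We denote the resulting control by $u^{M,\tau}$.
\end{alg}

\begin{rem}\label{rem:B}
This is Method B of \cite[Section 5.2]{JMPS} with vanishing stencil $\bar h$, when the same noise is used for all stencil points and for the denominator. Indeed, rotating the initial spins by $\Theta\in SO(3)^N$ amounts to replacing $O$ by $O\Theta$, so $X$ is $C$-Lipschitz in $x$ by Lemma \ref{lem:flow}. When one spin is moved along $(x_i+\xi e_l)/|x_i+\xi e_l|$, $|\xi|\le\bar h\le\frac12$, the derivative of $F$ in $\xi$ is therefore bounded by $C$ and $C$-Lipschitz. The central quotient of $e^{-\beta F}$ is thus $-\beta e^{-\beta F}(X_{i,l}+\mathcal O(\bar h))$. Hence Method B returns $\sum_k\pi_kX_k+\mathcal O(\bar h\sqrt N)$, whether or not the samples are independent.
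\end{rem}

\section{An exponential lower bound for all weights}

\begin{thm}\label{thm:exp}
There are $c_0,c>0$ with the following property. Let $\tau\le c_0$ and $\log M\le c_0N$. Replace $g_j$ in Algorithm \ref{alg} by any random vector, known at time $t_j$, such that
\[
\Big\|g_j-\sum_{k=1}^M\pi_kX_k\Big\|\le c_0\sqrt N .
\]
Here $\pi$ is an arbitrary random probability vector, and each $X_k$ has, given $m(t_j)$, the law of $X(t_j,m(t_j))$. No independence is required. Then $\mathcal R(u)\ge cN$. The same holds if $g_j$ is the arithmetic mean of any number of such vectors. Moreover, $\mathcal I(\lambda)\ge cN$.
\end{thm}

\begin{proof}
We may assume that $c_0\le1$ and, since $\Sigma^\top=\Sigma^\top\mathcal P$, that $g_j$ is tangent. Then $\|u\|\le C\sqrt N$.

\smallskip\noindent\emph{Step 1: reweighting hardly moves the mean.}
Fix $(t,x)$. The Bou\'e--Dupuis formula \cite{BD} states that, for bounded measurable $f$,
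\[
\log\E e^{f(W)}=\sup_\theta\E\Big[f\Big(W+\int\theta\dd r\Big)-\frac12\int\|\theta\|^2\dd r\Big],
\]
where $\theta$ ranges over progressively measurable, square integrable processes. By Lemma \ref{lem:flow}(ii) and \eqref{shift}, the shift changes $X$ by at most $C(\int\|\theta\|^2)^{1/2}$. Hence $\log\E e^{\mu a\cdot(X-\E X)}\le C\mu^2$ for all unit vectors $a$ and all $\mu\in\R$. This gives $\E\max_ka\cdot(X_k-\E X)\le C\sqrt{\log M}$ for any joint law, and so
\begin{equation}\label{mean}
\Big\|\E\sum_k\pi_kX_k-\E X\Big\|\le C\sqrt{\log M}.
\end{equation}

\noindent\emph{Step 2: expansion near the final time.}
Let $s=T-t$, $\psi_i(x)=(x_i\cdot n_i)\mathcal P(x_i)n_i$, and
\[
\Gamma(t,x)=\mathcal P(x)\Big(-e^{-\nu^2s}n+s\,b'(x)^\top n-2\delta\int_t^T\widetilde m\dd r\Big).
\]
We claim that, uniformly in $x$,
\begin{equation}\label{expand}
\E X=\Gamma+\mathcal O(s^{3/2}\sqrt N),\qquad
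\nabla V=\E X+\kappa s\,\psi+\mathcal O(s^{3/2}\sqrt N).
\end{equation}
The first formula follows from Lemma \ref{lem:flow} and \eqref{rot}.

For the second, write $\E^Z$ for expectation under $Z\,{\rm d}\PP$. The process $\theta$ in \eqref{girs} has $|\theta_i|\le C$. Thus $d(O,O^B)\le Cs\sqrt N$ and $\E^Zd(O,{\rm Id})^2\le CsN$. By Lemma \ref{lem:flow}(i),
\begin{equation}\label{rough}
\nabla V(t,x)=\E^ZX=-\mathcal P(x)n+\mathcal O(\sqrt{sN}).
\end{equation}
Applying this at $(r,\fm(r))$ gives $\E^Z\|\theta(r)+\beta\nu\,x\times n\|^2\le CsN$. By \eqref{shift},
\begin{align*}
\E^Z\big(O(T)-O^B(T)\big)^\top n
&=\nu\,\E^Z\int_t^TO(r)^\top\sigma(\theta(r))O^B(r)O^B(T)^\top n\dd r\\
&=-\kappa s\,(x\times n)\times n+\mathcal O(s^{3/2}\sqrt N).
\end{align*}
Now $\nabla V-\E X=\E^Z[X(O)-X(O^B)]$, and $\|\zeta(O)-\zeta(O^B)\|\le Cs^2\sqrt N$. Since $\mathcal P(x)((x\times n)\times n)=\psi(x)$, we obtain \eqref{expand}.

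\smallskip\noindent\emph{Step 3: the state cannot stay near the zeros of $\psi$.}
Take any control with $\|u\|\le C\sqrt N$. The drift in \eqref{sde} is then tangent and of norm at most $C\sqrt N$. By Girsanov's theorem, the law of $m$ has relative entropy at most $CN$ with respect to $N$ independent spherical Brownian motions. Their transition densities are bounded for $t\ge T/2$. For such $t$ and any $A>0$, the entropy inequality yields
\[
A\,\E\|\psi(m(t))\|^2\ge-CN-N\log\Big(C\int_{-1}^1e^{-A\xi^2(1-\xi^2)}\dd\xi\Big).
\]
The integral tends to zero as $A\to\infty$. Fixing a large $A$, we get
\begin{equation}\label{spread}
\E\|\psi(m(t))\|^2\ge cN\qquad(T/2\le t\le T).
\end{equation}
This applies in particular to the optimal control. As $\|\mathcal P(x)n\|\ge\|\psi(x)\|$, \eqref{rough} gives $\E\|\nabla V(t,m^*(t))\|^2\ge cN$ for $T-t\le c$. Hence $\mathcal I(\lambda)\ge cN$.

\smallskip\noindent\emph{Step 4: conclusion.}
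Write $\|\cdot\|_2=(\E\|\cdot\|^2)^{1/2}$, and let $s=T-t_j\le T/2$. By Jensen's inequality given $m(t_j)$, and by \eqref{mean}, \eqref{expand} and \eqref{spread},
\[
\|g_j-\nabla V(t_j,m(t_j))\|_2\ge\big(cs-Cs^{3/2}-C\sqrt{c_0}\big)\sqrt N .
\]
By \eqref{hess}, the field $\Sigma^\top(\Gamma+\kappa(T-t)\psi)$ is $C$-Lipschitz in $x$ and $C\sqrt N$-Lipschitz in $t$. For $t\in[t_j,t_{j+1})$ we have $\|m(t)-m(t_j)\|_2\le C\sqrt{\tau N}$, so \eqref{expand} gives
\[
\|\bar u(t,m(t))-\bar u(t_j,m(t_j))\|_2\le C(\sqrt\tau+s^{3/2})\sqrt N .
\]
Therefore $\|u(t)-\bar u(t,m(t))\|_2\ge(cs-Cs^{3/2}-C\sqrt{c_0})\sqrt N$, with constants independent of $c_0$. Choose first $s_1\le T/4$ and then $c_0\le s_1/2$ so small that this is at least $\frac12cs_1\sqrt N$ for $s\in[s_1,2s_1]$. The corresponding time steps have total length at least $s_1/2$. Now apply \eqref{regret}.

Taking arithmetic means preserves the bounds on $g_j$ and on its conditional mean, which are all that we used.
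\end{proof}

\begin{rem}
By Remark \ref{rem:B}, the theorem covers Method B with antithetic variates and any sufficiently small stencil. By \eqref{mean}, if $\log M=o(N)$, the mean of the estimate is $\nabla\E F+o(\sqrt N)$. To leading order, the mean feedback is then a single step of policy iteration from $u=0$.
\end{rem}

\section{The HJB equation for a finite sample and the exact threshold}

From now on the samples are independent and the weights are those of \eqref{est}. Define the following functions of $(t,x)$:
\begin{gather*}
U=-\frac1\beta\,\E\log\Big(\frac1M\sum_ke^{-\beta F_k}\Big),\qquad G=U-V,\\
\mathcal E=\E\|\widehat g-\nabla V\|^2,\qquad
S=\E\sum_k\pi_k^2\|X_k\|^2,\qquad q=\E\sum_k\pi_k^2 .
\end{gather*}
They and their $x$-derivatives are continuous. Since $\nabla U=\E\widehat g$,
\begin{equation}\label{easy}
\|\nabla G\|^2\le\mathcal E\le4K_1^2N,\qquad S\le K_1^2Nq .
\end{equation}
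Let $m^M$ solve \eqref{sde} with the feedback $\bar u_M=-\frac{\Ce}\lambda\Sigma^\top\nabla U$.

\subsection{The equation for the empirical value function}

\begin{thm}\label{thm:hjb}
The function $U$ is a classical solution of
\begin{equation}\label{hjbM}
\partial_tU+\mathcal LU+\ell=\frac\kappa2\big(\E\|\widehat g\|^2-S\big),\qquad U(T,\cdot)=h .
\end{equation}
The limit $\mathcal R_M=\lim_{\tau\to0}\mathcal R(u^{M,\tau})$ exists, and
\begin{align}
\mathcal R_M&=\frac\kappa2\,\E\int_0^T\mathcal E(t,m^M(t))\dd t,\label{RM}\\
G(0,\bar m)&\le\mathcal R_M+\frac\kappa2\,\E\int_0^TS(t,m^M(t))\dd t.\label{gap}
\end{align}
\end{thm}

\begin{proof}
\emph{Step 1.} Give each sample its own starting point and accumulated cost:
\[
\Psi(t,x^1,\dots,x^M,a^1,\dots,a^M)=-\frac1\beta\,\E\log\Big(\frac1M\sum_ke^{-\beta(a^k+F_k(t,x^k))}\Big).
\]
This is the expectation of a smooth function of a Markov process at time $T$, and its spatial derivatives are continuous. As the samples are independent, the backward Kolmogorov equation reads
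\[
\partial_t\Psi+\sum_k\big(\mathcal L_{x^k}+\ell(t,x^k)\partial_{a^k}\big)\Psi=0 .
\]
At $x^1=\dots=x^M=x$ and $a=0$ we have $\Psi=U$, $\sum_k\partial_{a^k}\Psi=1$ and $\sum_k\nabla_{x^k}\Psi=\nabla U$. Furthermore,
\begin{align*}
\sum_k\Delta_{x^k}\Psi&=\E\Big[\sum_k\pi_k\Delta F_k-\beta\sum_k\pi_k(1-\pi_k)\|X_k\|^2\Big],\\
\Delta U&=\E\Big[\sum_k\pi_k\Delta F_k-\beta\sum_k\pi_k\|X_k\|^2+\beta\|\widehat g\|^2\Big].
\end{align*}
So $\sum_k\Delta_{x^k}\Psi=\Delta U-\beta(\E\|\widehat g\|^2-S)$, which proves \eqref{hjbM}.

\smallskip\noindent\emph{Step 2.} Fix $N$ and $M$, and let $m$ be the state under $u^{M,\tau}$. The controls are bounded, so $\E\|m(t)-m(t_j)\|^2\le C\tau N$ on each step. In continuous integrands we may therefore replace $(t,m(t))$ by $(t_j,m(t_j))$, with an error $o(1)$ as $\tau\to0$. By \eqref{regret},
\[
\mathcal R(u^{M,\tau})=\frac\kappa2\,\E\int_0^T\mathcal E(t,m(t))\dd t+o(1).
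\]
Let $Y\in C^{1,2}$ solve the linear equation $\partial_tY+\mathcal LY-\kappa\nabla U\cdot\nabla Y+\mathcal E=0$ with $Y(T,\cdot)=0$. Then $Y(0,\bar m)=\E\int_0^T\mathcal E(t,m^M)\dd t$, and Dynkin's formula gives
\[
\E\int_0^T\mathcal E(t,m)\dd t-Y(0,\bar m)
=\Ce\,\E\int_0^T\Sigma(m)\big(u^{M,\tau}-\bar u_M(t,m)\big)\cdot\nabla Y(t,m)\dd t .
\]
After the same replacement, each step on the right has conditional mean zero, because $\E\widehat g=\nabla U$. This proves \eqref{RM}.

\smallskip\noindent\emph{Step 3.} Subtract \eqref{hjb} from \eqref{hjbM}, and use $\E\|\widehat g\|^2-\|\nabla V\|^2=\mathcal E+2\nabla V\cdot\nabla G$. With \eqref{easy} we find
\[
\partial_tG+\mathcal LG-\kappa\nabla U\cdot\nabla G
=\frac\kappa2\big(\mathcal E-2\|\nabla G\|^2-S\big)\ge-\frac\kappa2(\mathcal E+S).
\]
Since $G(T,\cdot)=0$, Dynkin's formula along $m^M$ gives \eqref{gap}.
\end{proof}

\subsection{The threshold}

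\begin{thm}\label{thm:main}
For every ensemble satisfying \eqref{rows} and every $M\ge1$, the following hold.
\begin{itemize}
\item[(a)] If $\lambda'>\lambda$ and $\log M\le\mathcal I(\lambda')$, then
\[
\frac{\mathcal R_M}N\ge c\Big((\lambda'-\lambda)\,\frac{\mathcal I(\lambda')-\log M}N\Big)^3-Ce^{-N}.
\]
\item[(b)] If $\lambda/2\le\lambda'<\lambda$, then
\[
\mathcal R_M\le CN^{3/2}\exp\Big(-\frac{\lambda-\lambda'}{2\lambda}\big(\log M-\mathcal I(\lambda')\big)\Big).
\]
\end{itemize}
\end{thm}

\begin{proof}
Steps 1--3 prove (a), and Steps 4--5 prove (b).

\smallskip\noindent\emph{Step 1: the empirical value is too large.}
We use the fractional moment bound familiar from the random energy model \cite{De}. With $\beta'=\gamma/\lambda'<\beta$, we have $(\sum_ke^{-\beta F_k})^{1/\beta}\le(\sum_ke^{-\beta'F_k})^{1/\beta'}$. Jensen's inequality gives $U(0,\bar m)\ge V_{\lambda'}-(1/\beta'-1/\beta)\log M$. By \eqref{conc},
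\begin{equation}\label{rem}
G(0,\bar m)\ge\frac{\lambda'-\lambda}\gamma\big(\mathcal I(\lambda')-\log M\big).
\end{equation}

\noindent\emph{Step 2: degenerate weights cause an error of order $N$.}
By \eqref{conc}, the hypothesis of (a) implies $M\le e^{\beta K_0N}$. We claim that there is a constant $s_0\in(0,T]$ such that
\begin{equation}\label{var}
\mathcal E(t,x)\ge s^2Nq(t,x)-CNe^{-N}\qquad(0<s\le s_0,\ t\le T-s,\ x\in\M).
\end{equation}
Round $F_k$ down to a multiple $\bar F_k$ of $e^{-N}$. It takes at most $1+K_0Ne^N\le C^N$ values. Let $\bar\pi_k$ be the weights formed from the $\bar F_k$, and let $\bar g=\sum_k\bar\pi_kX_k$. Since $|\log(\bar\pi_k/\pi_k)|\le\beta e^{-N}$,
\[
\mathcal E\ge\E\|\bar g-\nabla V\|^2-CNe^{-N},\qquad \E\sum_k\bar\pi_k^2\ge q-Ce^{-N}.
\]
Given all the $\bar F_k$, the weights $\bar\pi_k$ are fixed, and the $X_k$ are independent with means $a(\bar F_k)$ for a deterministic function $a$. The mean square error is at least the expected conditional variance, so
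\begin{align*}
\E\|\bar g-\nabla V\|^2&\ge\E\sum_k\bar\pi_k^2\|X_k-a(\bar F_k)\|^2\\
&\ge s^2N\Big(\E\sum_k\bar\pi_k^2-\PP\big(\exists k:\ \|X_k-a(\bar F_k)\|\le s\sqrt N\big)\Big).
\end{align*}
Take a union bound over $k$ and over the values of $\bar F_k$. By Lemma \ref{lem:ball}, the last probability is at most $e^{\beta K_0N}C^N(Cs^{1/4})^N$. This is at most $e^{-N}$ if $s_0$ is small, which proves \eqref{var}.

\smallskip\noindent\emph{Step 3.}
Let $\eta=G(0,\bar m)/N\le K_0$; by \eqref{rem} we may assume $\eta>0$. In \eqref{gap}, use $S\le K_1^2Nq$, and bound $q$ by \eqref{var} for $t\le T-s$ and by $1$ afterwards. With \eqref{RM}, this gives
\[
\eta N\le CNs+Cs^{-2}\big(\mathcal R_M+Ne^{-N}\big)\qquad(0<s\le s_0).
\]
Take $s=c\eta$ with $c$ so small that $s\le s_0$ and $Cs\le\eta/2$. Then $\eta^3N\le C(\mathcal R_M+Ne^{-N})$, and (a) follows from \eqref{rem}.

\smallskip\noindent\emph{Step 4: the error along the optimal trajectory.}
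Let $p=\lambda/\lambda'\in(1,2]$ and $\Pi(t,x)=(\E Z(t,x)^p)^{1/p}$. Put $Z_k=e^{\beta(V-F_k)}$ and $\bar Z=\frac1M\sum_kZ_k$. As $\|\widehat g-\nabla V\|\le2K_1\sqrt N$,
\[
\|\widehat g-\nabla V\|\le\Big\|\frac1M\sum_kZ_k(X_k-\nabla V)\Big\|+2K_1\sqrt N\,|\bar Z-1| .
\]
Both averages are centred. By symmetrization, the expectation of the right side is at most
\[
8K_1\sqrt N\,M^{-1}\,\E\Big(\sum_kZ_k^2\Big)^{1/2}\le8K_1\sqrt N\,M^{1/p-1}\Pi .
\]
Here we used $(\sum Z_k^2)^{1/2}\le(\sum Z_k^p)^{1/p}$ and Jensen's inequality. Hence $\mathcal E\le CNM^{1/p-1}\Pi$.

Now start from $(0,\bar m)$, and let $\mathcal F_t$ be generated by the noise. The density factorizes as $Z=\E[Z|\mathcal F_t]\,Z(t,\fm(t))$, so
\[
\E\,\Pi(t,m^*(t))=\E\big[\E[Z^p|\mathcal F_t]^{1/p}\big]\le\Pi(0,\bar m)=e^{\beta(V_\lambda-V_{\lambda'})}.
\]
By \eqref{conc}, the exponent is at most $(1-1/p)\mathcal I(\lambda')$. Therefore
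\[
D:=\frac\kappa2\,\E\int_0^T\mathcal E(t,m^*(t))\dd t\le CN\exp\Big(-\frac{\lambda-\lambda'}\lambda\big(\log M-\mathcal I(\lambda')\big)\Big).
\]

\noindent\emph{Step 5.}
The drifts of $m^*$ and $m^M$ differ by $\kappa\nabla G$. By Girsanov's theorem and \eqref{easy}, the law of $m^*$ has relative entropy at most
\[
\frac{\kappa^2}{2\nu^2}\,\E\int_0^T\|\nabla G(t,m^*(t))\|^2\dd t\le\beta D
\]
with respect to the law of $m^M$. Pinsker's inequality, \eqref{RM} and $\mathcal E\le CN$ give $\mathcal R_M\le D+CN\sqrt D$. Since $D\le CN$, we get $\mathcal R_M\le CN\sqrt D$, which is (b).
\end{proof}

\begin{cor}\label{cor}
Consider a sequence of ensembles with $N\to\infty$ and fixed $T,\nu,\Ce,\alpha,\delta,\Lambda$. Suppose that $V_{\lambda'}/N\to v(\lambda')$ for all $\lambda'$ near $\lambda$, and that $v$ is differentiable at $\lambda$. Then $\mathcal I(\lambda)/N\to\gamma v'(\lambda)>0$, and for every $\varepsilon\in(0,1)$:
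\begin{itemize}
\item[(a)] if $\log M\le(1-\varepsilon)\mathcal I(\lambda)$, then $\liminf\mathcal R_M/N>0$;
\item[(b)] if $\log M\ge(1+\varepsilon)\mathcal I(\lambda)$, then $\mathcal R_M\to0$ exponentially in $N$.
\end{itemize}
\end{cor}

\begin{proof}
By \eqref{conc}, the value per spin is concave in the penalty, and $\mathcal I(\lambda')/(\gamma N)$ is a bounded supergradient at $\lambda'$. Its limit points are supergradients of $v$ at $\lambda'$. These equal $v'(\lambda)$ for $\lambda'=\lambda$, and tend to $v'(\lambda)$ as $\lambda'\to\lambda$. Theorem \ref{thm:exp} gives $v'(\lambda)>0$. Now apply Theorem \ref{thm:main} with a fixed $\lambda'$ close enough to $\lambda$.
\end{proof}

\begin{rem}
The values per spin are concave and bounded by $K_0$. So $v$ always exists along a subsequence, and it is differentiable outside a countable set.

For the ring of \cite[Section 6.2]{JMPS}, with the same anisotropy, initial state and target for all spins, no subsequence is needed. Splitting a ring into two rings changes the drift of four spins. Gronwall's lemma for \eqref{ode} in the norm $\sum_i|y_i|$ shows that $F$, and hence $V_\lambda$, changes by at most $C$. Thus $V_\lambda$ is additive in $N$ up to a constant, and Fekete's lemma applies.
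\end{rem}

\section{Small control penalties}

In \cite[Remark 6.2]{JMPS}, the failure of the computation for small $\lambda\nu^2$ is attributed to an exponential overflow. We show that for small $\lambda$ the method also fails in exact arithmetic, even if $\delta=0$.

\begin{thm}\label{thm:cheap}
Let $\rho>0$. There are $c,\lambda_0,N_0>0$, depending only on $\rho,T,\nu,\Ce,\alpha,\delta,\Lambda$, such that
\[
\mathcal J(u^{M,\tau})\ge\frac{cN}\lambda\qquad\text{for }\lambda\le\lambda_0,\quad N\ge N_0,\quad M\le e^{\rho N},
\]
and for every time step $\tau$. In contrast, $\mathcal J(0)\le K_0N$.
\end{thm}

\begin{proof}
Constants in this proof may depend on $\rho$ but not on $\lambda$. Fix $t\le T/2$ and $x\in\M$, and let $\fm_k$ be the $k$-th sample path.

\smallskip\noindent\emph{Step 1.}
By Lemma \ref{lem:ball}, there is a constant $s_0>0$ such that, with probability at least $1-e^{-N}$, all samples satisfy
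\[
\|X_k\|\ge s_0\sqrt N,\qquad\|\nabla h(\fm_k(T))\|\ge s_0\sqrt N .
\]
Restart the rotations at time $T-s$, where $s\le T/2$. Then $d(O,{\rm Id})^2$ is a sum of $N$ independent copies of a variable $\xi\in[0,4]$, which tends to zero in probability as $s\to0$. We have
\[
\PP\big(d(O,{\rm Id})>\varepsilon\sqrt N\big)\le\big(e^{-A\varepsilon^2}\E e^{A\xi}\big)^N\le e^{-(\rho+1)N}
\]
if, given $\varepsilon$, we take first $A$ large and then $s$ small. Let $\mathcal G$ be the event that all samples satisfy the two lower bounds and $d(O,{\rm Id})\le\varepsilon\sqrt N$. Then $\PP(\mathcal G)\ge1-2e^{-N}$.

Let $X_k(r)$ be the pathwise gradient at $(r,\fm_k(r))$, computed with the noise of the $k$-th sample. On $\mathcal G$, Lemma \ref{lem:flow}(i) shows that for $r\ge T-s$ both $X_k(r)$ and $\nabla h(\fm_k(r))$ lie within $C(\varepsilon+s)\sqrt N$ of $\nabla h(\fm_k(T))$. We can therefore fix $\varepsilon$ and $s$ so that
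\[
F_k':=\nu\int_{T-s}^TX_k(r)\cdot\nabla h(\fm_k(r))\dd r\ge cN\qquad\text{on }\mathcal G .
\]
In any case $|F_k'|\le CN$.

\smallskip\noindent\emph{Step 2.}
We integrate by parts in the manner of Bismut \cite{Bi}; the analogous Gaussian identity for Gibbs weights is standard for spin glasses \cite{Ta}. Let $W^k$ drive the $k$-th sample, and put
\[
\theta_k=1_{[T-s,T]}\,\nabla h(\fm_k)\times\fm_k,\qquad L_k=\int\theta_k\cdot{\rm d}W^k .
\]
Shift $W^k$ by $\mu\int\theta_k\dd r$, and leave the other samples unchanged. This adds a bounded drift to \eqref{ode}. Since $\fm_k\times\theta_k=\nabla h(\fm_k)$ on $[T-s,T]$, the derivative of $F_k$ at $\mu=0$ is $F_k'$.

By Girsanov's theorem, the expectation of the shifted $\pi_k$ times $\exp(-\mu L_k-\frac{\mu^2}2\int\|\theta_k\|^2)$ does not depend on $\mu$. Differentiate at $\mu=0$ and sum over $k$. As $\int\|\theta_k\|^2\le sN$, we obtain
\[
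\beta\,\E\sum_k\pi_k(1-\pi_k)F_k'=-\E\sum_k\pi_kL_k\le\E\max_k(-L_k)\le\sqrt{2sN\log M}\le CN .
\]
With Step 1 and $\beta=\gamma/\lambda$, this gives
\[
\E\big[1-\max_k\pi_k\big]\le\E\sum_k\pi_k(1-\pi_k)\le C(\lambda+e^{-N}).
\]

\noindent\emph{Step 3.}
On $\mathcal G$ we have $\|\widehat g\|\ge\big(s_0-2K_1(1-\max_k\pi_k)\big)\sqrt N$. Hence $\E\|\widehat g(t,x)\|\ge\frac12s_0\sqrt N$ for small $\lambda$ and large $N$, uniformly in $t\le T/2$ and $x$. The steps which start in $[0,T/2]$ have total length at least $T/2$. Their control cost is therefore at least $\kappa Ts_0^2N/16$, and $\kappa=\gamma\nu^2/\lambda$.
\end{proof}

\begin{rem}
For antithetic or batch-averaged estimates, Theorem \ref{thm:exp} gives an exponential lower bound, but we do not determine the exact exponent. None of our bounds applies to methods which sample from a controlled dynamics or use different weights for different spins.
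\end{rem}

\end{document}
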